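# Which products and string averages of projections can be fully accelerated?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deterministic algorithms for convex feasibility in an infinite-dimensional Hilbert space that evaluate one fixed composite of projections $n$ times and use the values in an arbitrary way. For consistent problems, we decide when the proximity function can be reduced at Nesterov's rate $O(n^{-2})$. For a product of projections, in any order and with any repetitions, this is possible exactly when at most two sets occur. For a constrained string average, it is possible exactly when the operator is simultaneous. The symmetric sweep over $m$ sets admits the rate $O(n^{-2})$ on affine sets, but its best exponent on convex sets tends to $1$ as $m\to\infty$. If only a fixed point is assumed to exist, a cyclically reduced, nonperiodic order of length $r$ has exactly the same optimal residual as a sweep over $r$ unrelated sets. This residual is of order $n^{-1-2/r}$, up to a logarithmic factor.

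## 1 Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, and nonempty closed convex sets $\Omega,C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$. The constrained multiple-sets split feasibility problem [2] asks for a point

$$x\in\Omega\cap\bigcap_{i=1}^N C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^M Q_j. \tag{1.1}$$

The paper [1] obtains its minimum norm solution by a viscosity iteration of the composite

$$P_\Omega(I-\gamma\nabla g)P_\Omega, \tag{1.2}$$

where the proximity function $g$ is a weighted sum of squared distances. The analysis there rests on the averagedness of this composite, a property shared by sequential and string-averaging composites. Here we ask which composites permit fast algorithms.

**A special case.** For $A=I$, problem (1.1) is a convex feasibility problem. All our lower bounds already hold in this case.

If $\nabla g$ is $L$-Lipschitz and $\gamma\le 1/L$, Nesterov's extrapolation [3, 4] applied to (1.2) reduces $g$ at the rate $O(n^{-2})$. A sequential sweep through three or more sets is in general not a gradient step. For affine sets the classical remedy is to sweep forward and then backward. The linear part becomes self-adjoint, and polynomial acceleration applies; see Björck and Elfving [5], and also [6]. It is natural to expect that this symmetrization, or a more elaborate one, works for convex sets too.

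Earlier results do not decide this question. Reich and Zalas [7] give rates for cyclic projections without acceleration. Zheng and Chen [8] study local Chebyshev acceleration for two manifolds. Halpern's iteration has residual $O(1/n)$ for every nonexpansive mapping with a fixed point [9]. This is optimal [10], but that lower bound is not about composites of a fixed form. Baillon, Combettes and Cominetti [11] show that cycles of three or more projections have no variational characterization, which does not itself limit the speed of algorithms. A related contrast between quadratic and general problems is known for the order of steps in incremental gradient methods [12].

We show that no such symmetrization exists among products and constrained string averages.

- On consistent problems, a product of projections admits the rate $O(n^{-2})$ if and only if it involves at most two sets. A constrained string average admits it if and only if it has the simultaneous form (1.2). In all other cases a power of $n$ is lost (Theorem 3.4).
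- For the symmetric sweep over $m\ge3$ sets, the rate $O(n^{-2})$ holds on affine problems. On consistent convex problems the exponent is less than $2$ and at most $1+C_0/\sqrt m$ (Theorem 3.5). Thus nonlinear instances are polynomially harder than linear ones.
- If the sets need not intersect but the sweep has a fixed point, the optimal residual exponent is $1+1/(m-1)$ for the symmetric sweep and $1+2/m$ for the plain sweep. For $m\ge3$, symmetrization then makes matters worse (Theorem 3.7 and Corollary 3.11).

The lower bounds concern deterministic algorithms that see only values of the composite. An algorithm that may call the projections separately can form (1.2) instead. For consistent problems we do not determine the exact exponent of the symmetric sweep.

Affine examples cannot prove these results for symmetric sweeps. We construct cones with extra coordinates proportional to the size of the infeasibility, so that different visits to one cone meet different parts of its boundary. On a subspace the nonlinear terms cancel exactly, leaving a linear operator with nonreal spectrum. The idea of generating a cone from a prescribed trajectory goes back to Hundal [13].

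## 2 Preliminaries

### 2.1 Concepts

From now on, $H$ is an infinite-dimensional real Hilbert space, and $P_1,\dots,P_m$ are the projections onto nonempty closed convex sets $C_1,\dots,C_m$. We have $y=P_Cx$ if and only if

$$y\in C\quad\text{and}\quad\langle x-y,v-y\rangle\le0\ \text{ for all }v\in C. \tag{2.1}$$

When $C$ is the closed convex cone generated by some set, it suffices that $y\in C$, $\langle x-y,y\rangle=0$, and $\langle x-y,v\rangle\le 0$ for all generators $v$. We regard $\mathbb C^d$ as a real Euclidean space with inner product $\operatorname{Re}\sum_j\bar x_jy_j$.

A *scheme* is an expression built from $I,P_1,\dots,P_m$ by finitely many compositions and convex combinations with fixed weights. In our theorems all $m$ sets occur in the scheme. We study two kinds.

(i) A *word* $w=(w_1,\dots,w_r)$ in the letters $1,\dots,m$ defines the *sweep* $T_w=P_{w_r}\cdots P_{w_1}$. The word is *reduced* if $w_k\ne w_{k+1}$ for all $k$ modulo $r$. It is *primitive* if no nontrivial cyclic shift fixes it. The *symmetric sweep* has the word $(2,3,\dots,m,m-1,\dots,2,1)$.

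(ii) A *constrained string average*, with $C_1$ in the role of $\Omega$, is

$$T=P_1\Big(\sum_\ell\omega_\ell T_{w^\ell}\Big)P_1,\qquad \omega_\ell>0,\quad\sum_\ell\omega_\ell=1. \tag{2.2}$$

The strings $w^\ell$ are words in $2,\dots,m$, and the empty string gives $I$. We call $T$ *simultaneous* if no string contains two different letters.

For $0\le\theta<\pi/2$ and $0<\rho\le1$, define the lens

$$\Lambda(\theta,\rho)=\text{closure of }\Big\{1-\frac{\rho u}{1+u}:u\ne0,\ |\arg u|\le\theta\Big\}.$$

It lies in the sector $\{1-te^{\mathrm i\varphi}:0\le t\le\rho,\ |\varphi|\le\theta\}$.

### 2.2 Mathematical model

Fix a scheme $T$. An *$n$-step algorithm* chooses $x_0$, then chooses each $x_j$ as an arbitrary function of $Tx_0,\dots,Tx_{j-1}$, and outputs $x_n$. It may depend on the scheme and on $n$, but it has no other access to the sets. Mann, Halpern, inertial, Chebyshev and Anderson iterations are of this form. Put

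$$g(x)=\frac12\sum_{i=1}^m\operatorname{dist}(x,C_i)^2,$$

and define

$$E_T(n)=\inf_{\text{algorithms}}\ \sup\ g(x_n),\qquad R_T(n)=\inf_{\text{algorithms}}\ \sup\ \|x_n-Tx_n\|.$$

The first supremum is over families with a common point in the closed unit ball. The second is over families for which $T$ has a fixed point in that ball. For sweeps we write $E_w$ and $R_w$. The superscript "aff" restricts the suprema to closed affine subspaces.

Two estimates connect these quantities. Let $p$ be a common point, and let $x=y_0,y_1,\dots,y_r$ be the stages of a sweep. Firm nonexpansiveness gives

$$\sum_k\|y_{k-1}-y_k\|^2\le\|x-p\|^2-\|y_r-p\|^2\le2\|x-p\|\,\|x-y_r\|.$$

Every set contains some $y_k$, so

$$g(x)\le mr\,\|x-p\|\,\|x-T_wx\|. \tag{2.3}$$

If all the sets are cones, there is a constant $C_T$, depending only on the scheme, with

$$\langle x-Tx,x\rangle\le C_T\,g(x). \tag{2.4}$$

Indeed, the bounds $\|x-Tx\|=O(g(x)^{1/2})$ and $\langle x-Tx,x\rangle=O(g(x))$ hold for each $P_i$, and they pass to convex combinations. They pass to compositions because $g^{1/2}$ is Lipschitz and

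$$\langle x-T'Tx,x\rangle=\langle x-Tx,x\rangle+\langle Tx-T'Tx,Tx\rangle+\langle Tx-T'Tx,x-Tx\rangle.$$

### 2.3 The known lemmas

We include short proofs where the precise form matters.

**Lemma 2.1** ([3, 4]) *Let $\Omega$ be closed and convex, let $\phi\ge0$ be a convex function on $H$, and let $\phi(p)=0$ for some $p\in\Omega$. Suppose that $\tau>0$ and that $T:H\to\Omega$ satisfies*

$$\|Tx-v\|^2\le\|x-v\|^2-2\tau\big(\phi(Tx)-\phi(v)\big)\qquad(x\in H,\ v\in\Omega). \tag{2.5}$$

*Then an $n$-step algorithm, independent of these data, outputs $u_n\in\Omega$ with $\phi(u_n)\le2\|p\|^2/(\tau(n+1)^2)$. If $\nabla\phi$ is $1$-Lipschitz, then $P_\Omega(I-\nabla\phi)$ satisfies (2.5) with $\tau=1$.*

*Proof* The last assertion is the projected gradient inequality [4, Lemma 2.3]. For the first, put $t_j=2/(j+2)$, $u_0=z_0=0$, and

$$x_j=(1-t_j)u_j+t_jz_j,\qquad u_{j+1}=Tx_j,\qquad z_{j+1}=z_j+(u_{j+1}-x_j)/t_j.$$

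With $v=(1-t_j)u_j+t_jp$, inequality (2.5) gives

$$2\tau t_j^{-2}\phi(u_{j+1})+\|z_{j+1}-p\|^2\le2\tau(1-t_j)t_j^{-2}\phi(u_j)+\|z_j-p\|^2.$$

This telescopes, since $t_0=1$ and $(1-t_j)t_j^{-2}\le t_{j-1}^{-2}$. ∎

The next lemma is a form of Szegő's Markov inequality at a corner [14].

**Lemma 2.2** *Let $\alpha=2-2\theta/\pi$ and $k\ge1$. There are finitely many points $z_j\in\Lambda(\theta,\rho)$ and probability weights $\nu_j$ such that every polynomial $q$ of degree at most $k$ satisfies*

$$|q'(1)|\le48\rho^{-1}k^\alpha\sum_j\nu_j|q(z_j)|.$$

*Proof* Write $\zeta=(1-z)/\rho$. The function $\chi=(\zeta/(\zeta-1))^{1/\alpha}$ maps the complement of the lens conformally onto the right half-plane, and $\chi(\infty)=1$. By the maximum principle, outside the lens,

$$|q|\le\Big|\frac{1+\chi}{1-\chi}\Big|^k\max_\Lambda|q|.$$

For $|\zeta|\le\frac12(2k)^{-\alpha}$ we have $|\chi|\le1/(2k)$, so the factor on the right is at most $3$. Cauchy's estimate gives $|q'(1)|\le24\rho^{-1}k^\alpha\max_\Lambda|q|$.

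By finite dimensionality, some finite set $\{z_j\}\subset\Lambda$ satisfies $\max_\Lambda|q|\le2\max_j|q(z_j)|$ for all such $q$. The Hahn–Banach theorem yields $q'(1)=\sum_j\mu_jq(z_j)$ with $\sum_j|\mu_j|\le48\rho^{-1}k^\alpha$. Take $\nu_j$ proportional to $|\mu_j|$. ∎

The following is Nemirovsky's rotation argument [15].

**Lemma 2.3** *Let $T_0$ be the operator given by a scheme on closed convex sets $D_i$ in a finite-dimensional space $Y$. For every $n$-step algorithm there is a linear isometry $U:Y\to H$ such that, on the sets $C_i=\{x:U^*x\in D_i\}$,*

$$U^*x_j\in\operatorname{span}\{T_0U^*x_l:l<j\}\qquad(0\le j\le n).$$

*For these sets, $Tx=x+U(T_0U^*x-U^*x)$ and $\operatorname{dist}(x,C_i)=\operatorname{dist}(U^*x,D_i)$.*

*Proof* The formula for $T$ holds for each projection, which gives the distance formula. It is preserved by compositions and convex combinations.

We build $U$ on increasing subspaces, starting with $Y_0=\{0\}$. Suppose that $U|_{Y_j}$ and $x_0,\dots,x_j$ are known. Put $v_j=(U|_{Y_j})^*x_j$. Let $Y_{j+1}=Y_j+\mathbb RT_0v_j$ if $j<n$, and let $Y_{n+1}=Y$. Extend $U$ isometrically so that $U(Y_{j+1}\ominus Y_j)$ is orthogonal to $x_0,\dots,x_j$. If $j<n$, give the algorithm the answer $x_j+U(T_0v_j-v_j)$.

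The completed isometry satisfies $U^*x_j=v_j$ for all $j$. Hence all the answers were correct. ∎

**Lemma 2.4** ([16]) *Let $T:H\to H$ be nonexpansive, with minimum norm fixed point $x^*$. For $\lambda>0$, the equation $p+\lambda(p-Tp)=0$ has a unique solution $p_\lambda$. Moreover, $\|p_\lambda\|\le\|x^*\|$, and $p_\lambda\to x^*$ as $\lambda\to\infty$.*

## 3 Main results

Say that a scheme *realizes* a set $\Lambda\subset\mathbb C$ if the following holds. For any $z_1,\dots,z_d\in\Lambda$, there are closed convex cones $K_1,\dots,K_m$ in a finite-dimensional space containing $X=\mathbb C^d$ for which

$$Tx=(z_1x_1,\dots,z_dx_d)\qquad(x\in X).$$

Conjugating one coordinate is a real isometry of $X$. Hence any $z_j$ can be replaced by $\bar z_j$.

**Fact 3.1** *If $T$ realizes $\Lambda(\theta,\rho)$, there is $c>0$ such that both $E_T(n)$ and $R_T(n)$ are at least $c\,n^{-(2-2\theta/\pi)}$ for all $n\ge1$.*

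*Proof* Take $z_j,\nu_j$ from Lemma 2.2 with $k=2n+1$, and take corresponding cones $K_i$. Put $D=\operatorname{diag}(z_j)$ and $e=(\sqrt{\nu_j})_j\in X$. Apply Lemma 2.3 to the sets $e+K_i$. The resulting sets in $H$ contain the unit vector $Ue$.

On $X$ we have $T_0x=e+D(x-e)$. Let $X_l$ be the space of vectors $q(D)e$, where $q$ is a real polynomial with $\deg q\le l$ and $q(1)=0$. Then $T_0X_l\subset X_{l+1}$. Therefore $U^*x_n=e-h(D)e$ for a polynomial $h$ with $\deg h\le n$ and $h(1)=1$. It follows that

$$\|x_n-Tx_n\|=\Big(\sum_j\nu_j|(1-z_j)h(z_j)|^2\Big)^{1/2}\ge\sum_j\nu_j|(1-z_j)h(z_j)|.$$

By (2.4), applied to the cones $K_i$ at $-h(D)e$,

$$C_T\,g(x_n)\ge\sum_j\nu_j\operatorname{Re}(1-z_j)|h(z_j)|^2\ge\cos\theta\sum_j\nu_j|(1-z_j)h(z_j)^2|.$$

Both $(1-z)h$ and $(1-z)h^2$ have derivative $-1$ at $z=1$. Lemma 2.2 finishes the proof. ∎

We next reduce the construction of suitable cones to finitely many inequalities.

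**Construction 3.2** A *pattern* consists of a finite rooted tree $V$, nonempty subsets $V_1,\dots,V_m\subset V$, and labels $a_v\in\mathbb C$, $b_v\in\mathbb R^2$. The root $o$ has $a_o=0$ and $b_o=0$. For $v\ne o$ with parent $v^-$, write $\Delta a_v=a_v-a_{v^-}$ and $\Delta b_v=b_v-b_{v^-}$. We require

$$\sigma_v:=\langle\Delta b_v,b_v\rangle>0.$$

A letter $i$ may move a vertex $u$ in one of three ways.

- *Stay* at $u$, if $u\in V_i$.
- *Advance* to a child $v\in V_i$ of $u$, if
$$|\Delta a_v|\,|a_{v'}-a_v|<\langle\Delta b_v,b_{v'}-b_v\rangle\qquad\text{for all }v'\in V_i\setminus\{v\}. \tag{3.1}$$
- *Reset* to $o$, if $o\in V_i$ and
$$|a_u|\,|a_{v'}|+\langle b_u,b_{v'}\rangle\le0\qquad\text{for all }v'\in V_i. \tag{3.2}$$

A *closed run* of a word makes one move for each successive letter, starting and ending at $o$. Its *value* is the sum of $\sigma_v+\overline{\Delta a_v}\,a_v$ over all its advances, counted with multiplicity.

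**Fact 3.3** *Let $T=\sum_\ell\omega_\ell T_{w^\ell}$ be a convex combination of sweeps. Suppose that the words have closed runs, with values $c_\ell$, in one pattern, and that $c=\sum_\ell\omega_\ell c_\ell$ is not real. Then $\operatorname{Re}c>0$. For each $0<\theta<|\arg c|$, the scheme realizes $\Lambda(\theta,\rho)$ for some $\rho>0$. The cones can be chosen with $K_i=X$ whenever $V_i=\{o\}$.*

*Proof* For $\mu\in[0,1]$ put $c_v(\mu)=\sigma_v+\mu\overline{\Delta a_v}\,a_v$. For small $t\ge0$, define complex numbers $s_v=s_v(t,\mu)$ near $1$ by

$$s_o=1,\qquad\overline{(s_{v^-}-s_v)}\,s_v=t\,c_v(\mu). \tag{3.3}$$

At $s_{v^-}=s_v=1$, the real derivative of the left side with respect to $s_v$ is the invertible map $h\mapsto-\bar h$. The implicit function theorem gives smooth solutions on some rectangle $[0,t_0]\times[0,1]$. They are real when $\mu=0$, and

$$s_v=s_{v^-}-t\,\overline{c_v(\mu)}+O(t^2). \tag{3.4}$$

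*The cones.* Take any finite list of parameters $(t_j,\mu_j)$, $1\le j\le d$, in the rectangle. Write $s_{v,j}=s_v(t_j,\mu_j)$ and $[x]=(\sum_jt_j|x_j|^2)^{1/2}$. Define

$$y_v(x)=\Big((s_{v,j}x_j)_j,\ \ (\sqrt{\mu_jt_j}\,a_vx_j)_j,\ \ [x]\,b_v\Big)\in\mathbb C^d\times\mathbb C^d\times\mathbb R^2.$$

Identify $X$ with the first factor, so that $y_o(x)=x$. Let $K_i$ be the closed convex cone generated by $\{y_v(x):v\in V_i,\ x\in X\}$. For a stay at $u$, the projection onto $K_i$ fixes $y_u(x)$.

*Advances.* Let the letter $i$ advance to $v$, and let $v'\in V_i$. By (3.3),

$$\langle y_{v^-}(x)-y_v(x),\,y_{v'}(x')\rangle=\operatorname{Re}\sum_je_jt_j\bar x_jx'_j-\langle\Delta b_v,b_{v'}\rangle[x][x'], \tag{3.5}$$

where

$$e_j=c_v(\mu_j)\frac{s_{v',j}}{s_{v,j}}-\mu_j\overline{\Delta a_v}\,a_{v'}.$$

If $v'=v$, then $e_j=\sigma_v$ for every $j$. So (3.5) is nonpositive by the Cauchy–Schwarz inequality, and it vanishes for $x'=x$. If $v'\ne v$, the strict inequality (3.1) gives

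$$|e_j|\le\sigma_v+|\Delta a_v|\,|a_{v'}-a_v|+O(t_0)\le\langle\Delta b_v,b_{v'}\rangle$$

once $t_0$ is small. This choice of $t_0$ does not depend on $d$ or on the list of parameters. Thus (3.5) is again nonpositive. We conclude that

$$P_{K_i}y_{v^-}(x)=y_v(x)\qquad(x\in X).$$

*Resets.* Let the letter $i$ reset $u$, and put $\tilde x=(s_{u,j}x_j)_j$. Then $\tilde x\in X\subset K_i$, and $y_u(x)-\tilde x$ is orthogonal to $X$. By (3.2), for $v'\in V_i$,

$$\langle y_u(x)-\tilde x,\,y_{v'}(x')\rangle\le\big(|a_u||a_{v'}|+\langle b_u,b_{v'}\rangle\big)[x][x']\le0.$$

Hence $P_{K_i}y_u(x)=\tilde x=y_o(\tilde x)$.

*The spectrum.* A closed run therefore multiplies $x_j$ by the product of the numbers $s_{u,j}$ over its resets. So $T$ acts on $X$ by $x_j\mapsto z(t_j,\mu_j)x_j$, where $z$ is smooth and $z(t,0)$ is real. By (3.4),

$$z(t,\mu)=1-t\,\overline{c(\mu)}+O(t^2).$$

Here $c(\mu)$ is the weighted sum of the $c_v(\mu)$ over all advances, and $c(1)=c$.

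The advances leading to any reset form a path from the root, and $\operatorname{Re}\overline{\Delta a_v}\,a_v\ge\frac12(|a_v|^2-|a_{v^-}|^2)$. Telescoping gives $\operatorname{Re}c(\mu)\ge c(0)>0$.

Decrease $t_0$ so that, for $0<t\le t_0$, we have $\operatorname{Re}(1-z)>0$, the modulus $|1-z|$ increases strictly with $t$, and $|\arg(1-z(t,1))|>\theta$. For each sufficiently small $\varepsilon>0$, the equation $|1-z(t,\mu)|=\varepsilon$ defines $t$ continuously as a function of $\mu\in[0,1]$. Along this curve, $|\arg(1-z)|$ passes from $0$ to a value above $\theta$. Also $z(0,\mu)=1$. Thus the values of $z$ and their conjugates cover a sector containing $\Lambda(\theta,\rho)$ for some $\rho>0$. ∎

We can now classify the schemes.

**Theorem 3.4**

(i) *A sweep $T$ satisfies $E_T(n)=O(n^{-2})$ if and only if its word contains at most two different letters.*

(ii) *A constrained string average $T$ satisfies $E_T(n)=O(n^{-2})$ if and only if it is simultaneous.*

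*For every other sweep or constrained string average there are $c,\delta>0$, depending on the scheme, such that $E_T(n)\ge c\,n^{-2+\delta}$ for all $n\ge1$.*

*Proof* We begin with the upper bounds. One letter is trivial. For two letters, rename them and merge consecutive repetitions. Then $T$ is $(P_1P_2)^k$ or $(P_1P_2)^kP_1$ with $k\ge1$.

For $\phi=\frac12\operatorname{dist}(\cdot,C_2)^2$ we have $P_2=I-\nabla\phi$, so $P_1P_2$ satisfies (2.5) with $\Omega=C_1$ and $\tau=1$. Taking $v=x\in C_1$ shows that $\phi$ does not increase along its iterates in $C_1$. Summing $k$ inequalities gives (2.5) for $(P_1P_2)^k$ with $\tau=k$. An initial projection $P_1$ preserves (2.5), and Lemma 2.1 applies.

A simultaneous string average equals $P_1(I-\nabla\phi)P_1$, where $\phi=\frac12\sum_{i\ge2}\alpha_i\operatorname{dist}(\cdot,C_i)^2$, $\alpha_i>0$ and $\sum\alpha_i\le1$. Lemma 2.1 applies again, and $g\le\phi/\min_i\alpha_i$ on $C_1$.

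For the lower bounds we use a tree with four vertices. The root has the children $v_1,v_2$, and $v_1$ has the child $v_3$. The labels are as follows, with the sign chosen below.

| vertex | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| $a$ | $1$ | $0$ | $\mathrm i$ |
| $b$ | $(\pm10,20)$ | $(60,0)$ | $(61,10)$ |

All $\sigma_v$ are positive. An advance to $v_3$ contributes $-1$ to the imaginary part of the value, and the other advances contribute $0$. By Facts 3.1 and 3.3, it suffices to find a closed run that reaches $v_3$.

Let a word have at least three different letters. Call its last letter $1$, and call two others $2$ and $3$. For every remaining letter put $V_i=V$, so that it always stays. Put $V_3=\{v_2,v_3\}$.

The letter $3$ can advance $o$ to $v_2$, since (3.1) reads $0<60$. It can advance $v_1$ to $v_3$, since (3.1) reads $\sqrt2<49$ for the plus sign and $\sqrt2<29$ for the minus sign. A *block* will mean a maximal stretch of the word without the letter $1$.

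*Case 1: some block contains both $2$ and $3$.* Name these letters so that, in that block, the first $2$ precedes the first $3$. Take the plus sign, and put

$$V_1=\{o\},\qquad V_2=\{v_1,v_2,v_3\}.$$

The letter $2$ advances $o$ to $v_1$, since the inequalities (3.1) are $1<100$ and $\sqrt2<310$. It stays at the other vertices. The letter $3$ advances from $o$ or $v_1$, and otherwise stays. The letter $1$ always returns to $o$. The run is therefore closed, and it reaches $v_3$ in the chosen block.

*Case 2: no block contains both $2$ and $3$.* Name these letters so that the last $3$ follows the last $2$. Take the minus sign, and put

$$V_1=\{o,v_1\},\qquad V_2=\{v_1\}.$$

The letter $2$ advances $o$ to $v_1$ and stays at $v_1$. The letter $1$ stays at $o$ and at $v_1$. It resets $v_2$ and $v_3$, because the left sides of (3.2) with $v'=v_1$ are $-600$ and $-409$.

The vertices $v_2,v_3$ are entered only through the letter $3$, and after that a $1$ occurs before any $2$. So every required move is available. The first $2$ leads to $v_1$, and the next $3$ leads to $v_3$. After the last $3$, the run is reset and remains at $o$. This proves the lower bound for sweeps.

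Finally, let (2.2) be nonsimultaneous. In a string with two different letters, call the first letter $2$ and another one $3$. In the pattern of Case 1, every word $(1,w^\ell,1)$ has a closed run. The values have nonpositive imaginary parts, and at least one is negative.

Apply Fact 3.3 to $\sum_\ell\omega_\ell P_1T_{w^\ell}P_1$. Since $K_1=X$, the projection onto $K_1$ is linear, so this operator coincides with (2.2) on the constructed cones. Fact 3.1 completes the proof. ∎

Part (ii) covers, for $m\ge3$, the average of a forward and a backward string, and also the average over all orders of the sets $C_2,\dots,C_m$. For the symmetric sweep we can say much more about the loss.

**Theorem 3.5** *There is an absolute constant $C_0$ with the following property. For the symmetric sweep over $m\ge3$ sets and all $n\ge1$,*

$$R_w^{\rm aff}(n)\le n^{-2},\qquad E_w^{\rm aff}(n)\le2m^2n^{-2},\qquad E_w(n)\ge c_mn^{-\beta_m},$$

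*where $c_m>0$, $\beta_m<2$ and $\beta_m\le1+C_0/\sqrt m$.*

*Proof* The affine bounds are classical polynomial acceleration. Let $p$ be a fixed point with $\|p\|\le1$, and let $\Pi_i$ be the linear part of $P_i$. For $x\in C_1$,

$$Tx-p=B(x-p),\qquad B=(\Pi_m\cdots\Pi_1)^*(\Pi_m\cdots\Pi_1),\qquad0\le B\le I.$$

Define a polynomial $h(z)=\sum_{j<n}h_jz^j$ by $h(\cos^2t)=\sin^2(nt)/(n^2\sin^2t)$. Then $h(1)=1$. On $[0,1]$ we have $0\le h\le1$ and $(1-z)h(z)\le n^{-2}$. The output

$$\sum_{j<n}h_jT^{j+1}0=p+h(B)(T0-p)$$

lies in $C_1$, is within distance $1$ of $p$, and has residual at most $n^{-2}$. In the consistent case take $p$ to be a common point and use (2.3).

For $m=3$ the lower bound follows from Theorem 3.4. Let $m\ge4$ and $\delta=1/(2\sqrt m)$. As the tree take the path

$$o,\ u_2,\ u_3,\dots,u_{m-1},\ v_m,\ v_{m-1},\dots,v_2.$$

Put $V_1=\{o\}$, $V_m=\{v_m\}$, and $V_k=\{u_k,v_k\}$ for $1<k<m$. Identifying $\mathbb R^2$ with $\mathbb C$, set

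$$a_{u_k}=\tfrac12e^{\mathrm ik\delta},\qquad b_{u_k}=e^{\mathrm ik\delta},\qquad a_{v_k}=0,\qquad b_{v_k}=(2+2\mathrm i)e^{\mathrm ik\delta}.$$

The required quantities are these.

| advance to | $\sigma$ | left side of (3.1) | right side of (3.1) |
|---|---|---|---|
| $u_2$ | $1$ | $1/4$ | $1$ |
| $u_k$, $k\ge3$ | $1-\cos\delta$ | $\frac12\sin(\delta/2)$ | $1-\cos\delta+2\sin\delta$ |
| $v_m$ | $8-2(\cos\delta-\sin\delta)$ | no condition | no condition |
| $v_k$, $k<m$ | $8(1-\cos\delta)$ | $0$ | $2\sin\delta-6(1-\cos\delta)$ |

Since $0<\delta\le1/4$, all conditions hold. The symmetric word follows the whole path and then resets.

The terms $\overline{\Delta a_v}\,a_v$ add up to $\frac14+\frac{m-3}4(1-e^{\mathrm i\delta})$. Hence the value $c$ satisfies

$$0<\operatorname{Re}c\le\frac{37}4\Big(1+\frac{m\delta^2}2\Big)<11,\qquad|\operatorname{Im}c|=\frac{m-3}4\sin\delta\ge\frac{\sqrt m}{64}.$$

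Thus $\pi/2-|\arg c|<704/\sqrt m$. Apply Facts 3.3 and 3.1 with $\theta$ sufficiently close to $|\arg c|$. ∎

We now drop the assumption of a common point. Different visits to one set can then be made completely independent. For this we need the following lemma.

**Lemma 3.6** *Let $w$ be reduced and primitive, of length $r$. There are points $t_k\in\mathbb R^m$, indexed modulo $r$, such that*

$$\langle t_{k-1}-t_k,\,t_l-t_k\rangle<0\qquad\text{whenever }k\ne l\text{ and }w_k=w_l.$$

*Proof* Take closed balls of small radius $\varepsilon$ about the standard basis vectors $e_1,\dots,e_m$. By Brouwer's theorem, their sweep has a fixed point. Let $t_k$ be its stages. Since $w$ is reduced, $t_k=e_{w_k}+\varepsilon u_k$, where $u_k$ is the unit vector from $e_{w_k}$ toward $t_{k-1}$. Thus

$$u_k=(e_{w_{k-1}}-e_{w_k})/\sqrt2+O(\varepsilon),\qquad\langle u_k,u_{k-1}\rangle\le-\tfrac12+O(\varepsilon). \tag{3.6}$$

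If $w_k=w_l$, the inner product in the statement equals $\varepsilon\|t_{k-1}-t_k\|(\langle u_k,u_l\rangle-1)$. It remains to show that the $t_k$ are distinct.

Suppose that $t_k=t_l$. Then $w_k=w_l$ and $u_k=u_l$, and (3.6) forces $w_{k-1}=w_{l-1}$. The points $t_{k-1}$ and $t_{l-1}$ lie on one ray with direction $u_k$. Hence $u_{k-1}-u_{l-1}$ is a multiple of $u_k$. This difference is orthogonal to $u_{k-1}+u_{l-1}$, whereas $u_k$ is not, by (3.6). Therefore $t_{k-1}=t_{l-1}$.

By induction, $w$ is fixed by the shift $k-l$. Primitivity gives $k=l$. ∎

**Theorem 3.7** *If $w$ is reduced and primitive, of length $r$, then*

$$R_w(n)=R_{(1,2,\dots,r)}(n)\qquad\text{for every }n.$$

*Proof* Every $w$-sweep is a sweep over a list of $r$ sets, which gives "$\le$".

Conversely, run any algorithm on a sweep over arbitrary closed convex sets $D_1,\dots,D_r$ with a fixed point $p$ in the unit ball. Let $x_0,\dots,x_n$ be the points it produces, and put $x_{n+1}=p$. Let $y_k^j=P_{D_k}\cdots P_{D_1}x_j$, with $y_0^j=x_j$.

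Translate the points of Lemma 3.6 so that $t_0=t_r=0$. Place them isometrically in a subspace of $H$ orthogonal to all the $y_k^j$. For $\lambda>0$ define

$$C_i=\operatorname{conv}\{y_k^j+\lambda t_k:\ 1\le k\le r,\ w_k=i,\ 0\le j\le n+1\}.$$

By (2.1), the projection onto $C_{w_k}$ sends $y_{k-1}^j+\lambda t_{k-1}$ to $y_k^j+\lambda t_k$, provided that

$$\langle y_{k-1}^j-y_k^j,\,y_l^{j'}-y_k^j\rangle+\lambda^2\langle t_{k-1}-t_k,\,t_l-t_k\rangle\le0$$

for all $j'$ and all $l$ with $w_l=w_k$. For $l=k$, this is (2.1) for $D_k$. The finitely many remaining inequalities hold for large $\lambda$.

So $T_w$ for the sets $C_i$ agrees with the original sweep at $x_0,\dots,x_n$ and $p$. The algorithm makes the same run and has the same final residual, and $p$ is still a fixed point. ∎

It remains to evaluate this common quantity. For the upper bound, let $T=T_r\cdots T_1$ with $r\ge2$. Each $T_k$ may be any proximal mapping $(I+\partial f_k)^{-1}$, with $f_k$ proper, convex and lower semicontinuous.

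**Algorithm 3.8** Put $s=2/r$ and define coefficients $\kappa_j\ge0$ by

$$F(z)=\frac{z^2+2^sz(1-z)^{-s}}{1-z^2}=\sum_{j\ge1}\kappa_jz^j.$$

For a budget $n\ge2$, set $\eta=n^{-8/n}$ and $x_0=0$. Compute

$$x_t=-\sum_{j=1}^t\kappa_j\eta^j\,(x_{t-j}-Tx_{t-j})\qquad(1\le t\le n),$$

and output $x^{(n)}=x_n$.

**Fact 3.9** *Let $J$ be the $r\times r$ matrix of ones, and let $W$ be its lower triangular part, including the diagonal. Put $Z(z)=(1-z)^s(W+F(z)J)$. Then*

$$\operatorname{Re}\,v^*Z(z)v\ge\frac{1-|z|}8\Big|\sum_kv_k\Big|^2\qquad(|z|<1,\ v\in\mathbb C^r).$$

*Proof* Consider

$$Z_0(z):=Z(z)-2^{s-2}\frac{1+z}{1-z}J=(1-z)^s\Big(W+\frac{z^2}{1-z^2}J\Big)-2^{s-2}\frac{1-z}{1+z}J.$$

The singularity of $F$ at $-1$ is removable, and $Z_0(z)=O(|1-z|^{s-1})$ in the disc. Hence the entries of $Z_0$ belong to the Hardy space $H^1$ and are Poisson integrals of their boundary values.

Let $z=e^{-\mathrm i\vartheta}$ with $0<\vartheta<\pi$. Then $(1-z)^s$ has argument $\varphi=(\pi-\vartheta)/r$. Put $q_k=v_1+\dots+v_k$ and $d_k=\sin k\varphi$. The numbers $d_1,\dots,d_r$ are positive, and

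$$2|q_{k-1}||q_k|\le\frac{d_k}{d_{k-1}}|q_{k-1}|^2+\frac{d_{k-1}}{d_k}|q_k|^2\qquad(2\le k\le r).$$

Since $d_{k-1}+d_{k+1}=2d_k\cos\varphi$, we obtain

$$\operatorname{Re}(e^{\mathrm i\varphi}v^*Wv)\ge\cos\varphi\sum_{k=1}^r|q_k|^2-\sum_{k=2}^r|q_{k-1}||q_k|\ge\frac{d_{r+1}}{2d_r}|q_r|^2=\frac{\sin(\vartheta-\varphi)}{2\sin\vartheta}|q_r|^2.$$

The real part of $e^{\mathrm i\varphi}z^2/(1-z^2)$ is $-\sin(\vartheta-\varphi)/(2\sin\vartheta)$, and $(1-z)/(1+z)$ is purely imaginary. So $\operatorname{Re}v^*Z_0v\ge0$ on this half-circle. Conjugation gives the other half-circle, and the Poisson formula gives the disc. Finally, $\operatorname{Re}\frac{1+z}{1-z}\ge\frac{1-|z|}2$. ∎

**Proposition 3.10** *Suppose that $T$ has a fixed point, and let $x^*$ be the one of minimum norm. For all $n$ beyond an absolute constant,*

$$\|x^{(n)}-Tx^{(n)}\|\le C\Big(\frac{\log n}n\Big)^{1+2/r}\|x^*\|,\qquad\|x^{(n)}\|\le C\|x^*\|,$$

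*where $C$ is absolute. Moreover, $x^{(n)}\to x^*$ strongly.*

*Proof* Let $\lambda=F(\eta)$, and let $p=p_\lambda$ be as in Lemma 2.4. Let $p_k=T_k\cdots T_1p$, with $p_0=p$. Define

$$Y_{t,k}=T_k\cdots T_1x_t-p_k,\qquad U_{t,k}=Y_{t,k-1}-Y_{t,k},\qquad a_t=\sum_{k=1}^rU_{t,k}.$$

Then $a_t=(x_t-Tx_t)+p/\lambda$. With $\tau_t=\lambda^{-1}\sum_{j>t}\kappa_j\eta^j$, the iteration gives

$$Y_{t,k}=-\tau_tp-\sum_{j=1}^t\kappa_j\eta^ja_{t-j}-\sum_{l\le k}U_{t,l}. \tag{3.7}$$

We use a weighted Zames–Falb inequality [17, 18], whose proof is as follows. Fix $k\ge1$ and put

$$\phi_t=f_k(p_k+Y_{t,k})-f_k(p_k)-\langle p_{k-1}-p_k,Y_{t,k}\rangle\ge0.$$

The subgradient inequality gives $\langle U_{t,k},Y_{t,k}\rangle\ge\phi_t$ and $\langle U_{t,k},Y_{t,k}-Y_{t',k}\rangle\ge\phi_t-\phi_{t'}$. Write $(1-z)^s=1-\sum_{j\ge1}h_jz^j$, where $h_j\ge0$ and $\sum h_j=1$. Then

$$\sum_{t=0}^n\eta^{-t}\Big\langle U_{t,k},\,Y_{t,k}-\sum_{j=1}^th_j\eta^jY_{t-j,k}\Big\rangle\ge\sum_{t=0}^n\eta^{-t}\phi_t\Big(1-\sum_{j=1}^{n-t}h_j\Big)\ge0. \tag{3.8}$$

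Let a hat denote multiplication by $\eta^{-t/2}$ for $0\le t\le n$, with extension by zero. Sum (3.8) over $k$ and insert (3.7). The part quadratic in $\hat U$ is minus the quadratic form of the convolution with symbol $Z(\sqrt\eta\,z)$. The other part is minus the pairing of $\hat a$ with the convolution of $\hat\tau p$ with symbol $(1-\sqrt\eta\,z)^s$. The latter symbol has modulus at most $2$ on the unit circle. Parseval's identity and Fact 3.9 give

$$\frac{1-\sqrt\eta}8\,\|\hat a\|_{\ell^2}^2\le2\|\hat a\|_{\ell^2}\|\hat\tau\|_{\ell^2}\|p\|.$$

For large $n$, we have $\eta\ge\frac12$ and $1/n\le1-\eta\le8(\log n)/n$. On $[\frac12,1)$, the function $(1-x)^{1+s}F(x)$ lies between $\frac13$ and $\frac32$. Hence

$$\tau_t\le\eta^{3t/4}F(\eta^{1/4})/F(\eta)\le72\,\eta^{3t/4}.$$

It follows that $\|\hat\tau\|_{\ell^2}\le Cn^{1/2}$ and $\|\hat a\|_{\ell^2}\le Cn^{3/2}\|x^*\|$. Since $\eta^{n/2}=n^{-4}$,

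$$\|x_n-Tx_n\|\le\|p\|/\lambda+\|a_n\|\le\big(3(1-\eta)^{1+s}+Cn^{-5/2}\big)\|x^*\|.$$

Formula (3.7) with $k=0$ also gives

$$\|x_n-p\|\le n^{-4}\big(\|\hat\tau\|_{\ell^2}\|p\|+F(\sqrt\eta)\|\hat a\|_{\ell^2}\big)\le Cn^{-1/2}\|x^*\|.$$

As $n\to\infty$ we have $\lambda\to\infty$, and Lemma 2.4 completes the proof. ∎

Two consequences follow.

**Corollary 3.11** *There are absolute constants $c,C>0$ such that every reduced primitive word $w$ of length $r$ satisfies*

$$c\,n^{-1-2/r}\le R_w(n)\le C\Big(\frac{\log n}n\Big)^{1+2/r}$$

*for all sufficiently large $n$. In particular, for $m\ge3$, the optimal residual exponent of the symmetric sweep is $1+1/(m-1)$, while that of the plain sweep is $1+2/m$. On consistent problems, the symmetric sweep satisfies*

$$1+\frac1{m-1}\le\sup\{a:E_w(n)=O(n^{-a})\}\le\beta_m\le1+\frac{C_0}{\sqrt m}.$$

*Proof* The upper bound on $R_w$ is Proposition 3.10. The last display follows from that proposition, (2.3) and Theorem 3.5.

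By Theorem 3.7 and Fact 3.1, it remains to show that $(1,\dots,r)$ realizes $\Lambda(\pi/2-\pi/r,1)$. The constant $c$ is then absolute, since the residual estimate in Fact 3.1 uses only Lemma 2.2.

Each point $z$ of this lens has an $r$th root in the convex hull of the $r$th roots of unity. This is clear if $r=2$ or $z=0$. Otherwise, by symmetry, write $z=te^{\mathrm i\varphi}$ with $\varphi\ge0$. The definition of the lens gives $\varphi<\pi/2-\pi/r$ and the first inequality in

$$t\le\frac{\cos(\pi/r+\varphi)}{\cos(\pi/r)}\le\Big(\frac{\cos(\pi/r)}{\cos(\pi/r-\varphi/r)}\Big)^r.$$

The second follows from the concavity of $\log\cos$. Thus $\zeta=t^{1/r}e^{\mathrm i\varphi/r}$ lies in the triangle with vertices $0$, $1$ and $\omega=e^{2\pi\mathrm i/r}$.

Write $\zeta=\sum_{l=0}^{r-1}\mu_l\omega^l$ with probability weights $\mu_l$. Consider the unit vectors $v_k=(\sqrt{\mu_l}\,\omega^{-kl})_l\in\mathbb C^r$. This circulant configuration is familiar from the theory of Bargmann invariants [19]. The projection onto $\mathbb Cv_k$ maps $v_{k-1}$ to $\zeta v_k$, and $v_r=v_0$. So the sweep multiplies $\mathbb Cv_0$ by $\zeta^r=z$. Orthogonal direct sums handle any finite list of points. ∎

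**Corollary 3.12** *Suppose that (1.1) has a solution. Let $T$ be a product of $r\ge2$ factors chosen from*

$$P_\Omega,\qquad P_{C_i},\qquad I-\gamma A^*(I-P_{Q_j})A\qquad(\gamma>0,\ \gamma\|A\|^2\le1),$$

*with each of them occurring at least once. Then the outputs of Algorithm 3.8 converge strongly to the minimum norm solution of (1.1), with residual $O\big((\log n/n)^{1+2/r}\big)$.*

*Proof* Each factor is the nonexpansive gradient of a convex function, and hence a proximal mapping [20]. The factors are firmly nonexpansive and have a common fixed point. So the fixed points of $T$ are their common fixed points, which are the solutions of (1.1). Apply Proposition 3.10, whose proof does not use the dimension of the space. ∎
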